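# Not-All-Equal Sat with many partitions: the bound 3n/8 and Steiner systems with blocks of size four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darmann, Döcker and Dorn proved that Positive Not-All-Equal 3-Sat is NP-complete for linear formulas that are disjoint unions of $k$ partitions of the variable set, for each fixed $k\ge4$. We determine how fast $k$ may grow with the number $n$ of variables. The problem is NP-complete for $4\le k\le 3n/8-n^{\varepsilon}$, for every fixed $\varepsilon>0$. For $k=3n/8-d$ with $d\ge0$ it is solvable in time $2^{O(d)}n^{O(1)}$, and the Exponential Time Hypothesis (ETH) rules out an exponent $o(d)$. For $k>3n/8$ there are no yes-instances.

Clauses of size four behave differently. For $k=n/3-d$ we give an algorithm with running time $2^{O(d+\log^2n)}$, and under ETH neither term of the exponent can be reduced. In particular, bicolorability of a Steiner system $S(2,4,n)$ can be decided in time $n^{O(\log n)}$ but, under ETH, not in time $n^{o(\log n)}$, even for resolvable systems. So under ETH this problem is neither in P nor NP-hard.

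## 1 Introduction

Positive Not-All-Equal 3-Sat asks for a truth assignment under which each of some given triples of variables contains both truth values. It is NP-complete [13], even for *linear* formulas, in which no two clauses share two variables, with four appearances per variable [3]. Darmann, Döcker and Dorn [4] require in addition that the clauses form $k$ disjoint partitions of the variable set. They show that such linear instances are always nae-satisfiable for $k\le3$, and that the problem is NP-complete for each fixed $k\ge4$. Their step from $k$ to $k+1$ triples the number $n$ of variables, so iterating it reaches only $k=O(\log n)$.

Their introductory example shows that hardness must end somewhere. It consists of four partitions of nine variables. A nae-satisfied 3-clause contains two pairs of variables with different values, so the twelve clauses need 24 such pairs. Nine variables offer at most $4\cdot5=20$. This is the classical argument that Steiner triple systems on more than three points are not bicolorable, and it excludes every $k>3n/8$. For 4-clauses the same count gives $k\le n/3$, which just admits the largest value $k=(n-1)/3$ allowed by linearity.

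**Our contribution.** For 3-clauses, we show that NP-completeness holds for $4\le k\le3n/8-n^\varepsilon$. For $k=3n/8-d\ge4$, the problem is in P if $d=O(\log n)$, and under ETH it is not in P if $d/\log n\to\infty$.

For 4-clauses, some hardness remains even at $k=(n-1)/3$. These instances are the resolvable Steiner systems $S(2,4,n)$, and their nae-satisfying assignments are known as *blocking sets*. We encode any 4-coloring instance with $m$ edges in such a system with $2^{O(\sqrt m)}$ points. Under ETH this rules out time $n^{o(\log n)}$, and we give a matching algorithm. Without any hypothesis, we show that an $S(2,4,n)$ has at most $n^{O(\log n)}$ blocking sets, and that $n^{\Omega(\log n)}$ occurs for infinitely many $n$.

Coloring block designs and computing the chromatic number of Steiner triple systems are NP-hard [2, 11]. The existence of systems $S(2,4,n)$ with blocking sets is well studied [10, 12], but we know of no earlier determination of the complexity of recognizing them. Degree thresholds for the complexity of coloring go back to Edwards [5]. Those of Szymańska [14] for $r$-uniform hypergraphs concern degrees of order $n^{r-1}$, which linear hypergraphs cannot have for $r\ge3$.

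The term $\log^2n$ comes from the theory of 3-query locally correctable codes. Our reduction uses the standard example of such a code, the traces of quadratic polynomials over $\mathbb F_4$. Our algorithm uses a known dimension bound for these codes [1, 8, 9].

Section 2 collects definitions and tools. Section 3 treats 3-clauses, Section 4 treats 4-clauses, and Section 5 states an open question.

## 2 Preliminaries

All clauses are positive, and truth values are elements of $\mathbb F_2$. A *solution* is a nae-satisfying assignment. The complement of a solution is a solution. An assignment is *balanced* on a set if it takes each value on half of it. A pair of variables is *covered* if it lies in a clause, and *split* if its values differ. A clause is *odd* or *even* according to the sum of its values. Odd 4-clauses are nae-satisfied.

In $\mathbb F_4=\{0,1,\omega,\omega^2\}$ we write $\bar z=z^2$, $\operatorname{Tr}(z)=z+\bar z$ and $N(z)=z\bar z$. A polynomial of degree at most two sums to zero over $\mathbb F_4$. An $\mathbb F_2$-valued function on $\mathbb F_4^t$ is *quadratic* if it has degree at most two over $\mathbb F_2$, that is, if all its third differences vanish.

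ETH implies that 3-Sat with $m$ clauses cannot be decided in time $2^{o(m)}$ [7].

### 2.1 Problem statements

Let $r\in\{3,4\}$. An *$(r,k)$-instance* is a linear formula given as a union of $k$ pairwise disjoint partitions of its variable set into $r$-clauses. A $(4,k)$-instance is *complete* if every pair is covered, that is, if $k=(n-1)/3$.

Let $k(n)$ be an integer function computable in time polynomial in $n$. Conditions on $k(n)$ need only hold for large $n$.

> **Positive Linear $k$-Disjoint NAE-$r$-Sat-E$k$**, abbreviated $\mathrm{NAE}(r,k)$
> **Instance.** An $(r,k(n))$-instance with $n$ variables.
> **Question.** Does it have a solution?

The problem is in NP. We define the *slack* by
$$d=\kappa_rn-k,\qquad\text{where }\kappa_r=\frac{r}{4(r-1)},\text{ so that }\kappa_3=\tfrac38\text{ and }\kappa_4=\tfrac13 .$$

### 2.2 On recurring tools: Pair counting, transversal designs, and local search

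The tools in this section are standard. A *transversal design* on $r$ disjoint *groups* of $g$ variables consists of $g^2$ clauses, each with one variable per group, that cover every pair from different groups exactly once.

**Lemma 2.1.** *Fix a solution of a linear formula with $n$ variables.*

*(a) If all clauses have size 3 and each variable appears $k$ times, then $d\ge0$ and at most $2dn/3$ split pairs are uncovered.*

*(b) If all clauses have size 4 and each variable appears $k$ times, then at most $3dn/4$ clauses are even. Equality holds only for balanced solutions.*

*(c) If the formula is a transversal design on four groups, and the solution is balanced on at least three of them, then all clauses are odd.*

*Proof.* At most $n^2/4$ pairs are split, with equality only in the balanced case. In (a), the $kn/3$ clauses cover two split pairs each. In (b), each of the $kn/4$ clauses covers three split pairs if it is odd and four if it is even. In (c), there are exactly $g^2/2$ split pairs between any two groups, so the $g^2$ clauses cover $3g^2$ split pairs. ∎

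**Lemma 2.2.** *On $r$ groups of size $g=4r^t$ one can construct, in polynomial time, a transversal design that is a union of $g$ partitions. Given an assignment balanced on each group, the design can be chosen so that $rg/4$ of the partitions are nae-satisfied.*

*Proof.* Identify each group with the ring $\mathbb F_4\times\mathbb F_r^t$, and choose elements $\lambda_1,\dots,\lambda_r$ that differ pairwise in every coordinate. Take the clauses $\{(i,s+\lambda_is'):1\le i\le r\}$. Each value of $s'$ gives a partition.

Let $\rho$ be the trace of the first coordinate. For $r=3$, choose the identifications so that the assignment is $\rho$ on each group. If $s'$ has nonzero first coordinate, the first coordinates in a clause are three distinct elements, so their traces are not all equal. For $r=4$, make the assignment $\rho+1$ on one group and $\rho$ on the others. Then all clauses are odd. ∎

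Finally, if a solution lies within Hamming distance $s$ of a given assignment, *local search* finds a solution in time $r^sn^{O(1)}$. It picks a violated clause, branches on the variable to flip, and stops at depth $s$.

## 3 Computational complexity of NAE(3, k) for growing k

We begin with hardness, which we prove for both clause sizes at once. The algorithm follows in Section 3.2.

### 3.1 Hardness persists almost up to the counting bound

**Lemma 3.1.** *Let $k_3=4$. There is a constant $k_4$ such that, for $r\in\{3,4\}$, a 3-Sat formula with $m$ clauses can be transformed in polynomial time into an equivalent $(r,k_r)$-instance with $g=4r^t=\Theta(m)$ variables, where $t\ge1$ and $g\ge4k_r$.*

*Proof.* Apply the textbook reduction to Not-All-Equal 3-Sat, then the reductions of [3, Thm. 1] and [4, Thms. 3.4 and 3.6]. Each uses a bounded number of copies and of constant-size gadgets per appearance of a variable. The result is a $(3,4)$-instance of size $O(m)$.

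For $r=4$, fix an edge-minimal linear 4-uniform hypergraph that is not bicolorable [6], and delete one edge. What remains has a solution, and it forces two variables $z,z'$ of the deleted edge to be equal. Replace each clause $\{x,y,z\}$ by $\{x,y,z,z'\}$ and a copy of this gadget in which all variables except $z$ are new. The formula is linear with boundedly many appearances per variable. We can therefore split it greedily into a constant number $k_4$ of families of disjoint clauses.

In both cases, add unused variables to reach a sufficiently large number of the form $4r^{t'}=\Theta(m)$. Now treat the $k_r$ families in turn, adapting [4, Lemma 3.7]. Take $r$ copies of the current formula, and for each variable missed by the family, add to the family the clause formed by its $r$ copies. This makes the family a partition and preserves linearity and the earlier partitions. It also preserves solvability, since a solution may be complemented on one copy. The size grows by the constant factor $r^{k_r}$. ∎

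**Lemma 3.2.** *Let $\mathcal I$ be an instance with $g$ variables as in Lemma 3.1. Let $n=r^hg$ and $k_r\le k\le\kappa_rn-2g$. In time polynomial in $n$, one can construct an $(r,k)$-instance with $n$ variables that is equivalent to $\mathcal I$.*

*Proof.* Take a group $G_p$ of $g$ variables for each $p\in\mathbb F_r^h$, where $G_0$ is the variable set of $\mathcal I$. Fix a balanced assignment on every other group. All clauses outside $\mathcal I$ will be nae-satisfied by these fixed values, whatever the values on $G_0$. This gives the equivalence.

The lines of one direction partition $\mathbb F_r^h$, so we can assemble partitions line by line. Single out one direction. Each other direction contributes $rg/4$ partitions as follows.

- On a line missing $0$, apply Lemma 2.2 to its groups.
- On the line through $0$, the groups other than $G_0$ together contain at least $g$ variables of each value. Rearrange them into $r-1$ new groups, of which one is all false and one is all true. Use $rg/4$ partitions of a transversal design on $G_0$ and the new groups.

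The special direction contributes $k_r$ partitions. On lines missing $0$, use Lemma 2.2, and on $G_0$, use $\mathcal I$. Cut each remaining group into $r$ balanced parts of equal size. Lemma 2.2 provides $g/4\ge k_r$ partitions on these parts.

A pair from two different groups can be covered only on the line joining them. A pair inside $G_p$ with $p\ne0$ can be covered only on the line through $0$ and $p$, and a pair inside $G_0$ only by $\mathcal I$. Hence the formula is linear. The number of partitions is
$$k_r+\frac{rg}4\Big(\frac{r^h-1}{r-1}-1\Big)=k_r+\kappa_r(n-rg)\ge\kappa_rn-2g .$$
Discard partitions of non-special directions until $k$ remain. ∎

**Theorem 3.3.** *Let $r\in\{3,4\}$, $k(n)\ge k_r$ and $d(n)=\kappa_rn-k(n)$.*

*(a) If $d(n)\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then $\mathrm{NAE}(r,k)$ is NP-complete.*

*(b) Assume ETH and $d(n)/\log n\to\infty$. Then $\mathrm{NAE}(r,k)$ is not in P. If also $d(rn)=O(d(n))$, it cannot be solved in time $2^{o(d)}n^{O(1)}$.*

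*Proof.* Apply Lemma 3.1, and then Lemma 3.2 with the least $n=r^hg$ such that $d(n)\ge2g$. Since $\kappa_rr<2$, we have $h\ge2$, and so $d(n/r)<2g=O(m)$. In (a) this gives $n=m^{O(1)}$. In (b) it gives $n=2^{o(m)}$, and under the additional assumption also $d(n)=O(m)$. Either algorithm would decide 3-Sat in time $2^{o(m)}$. ∎

### 3.2 Instances with logarithmic slack are in P

**Theorem 3.4.** *Consider linear formulas of 3-clauses in which each of the $n$ variables appears $3n/8-d$ times. For $d<0$ there is no solution. For $d\ge0$, solvability can be decided in time $2^{O(d)}n^{O(1)}$.*

*Proof.* By Lemma 2.1(a) we may assume $d\ge0$, and we may also assume $n>30$. Let $\Gamma(v)$ be the set of variables that form an uncovered pair with $v$. Then $|\Gamma(v)|=n-1-2k\ge n/4-1$. Call $v$ and $w$ *similar* if $|\Gamma(v)\cap\Gamma(w)|>n/50$. Each variable is similar to itself. No six variables are pairwise dissimilar, because $6(n/4-1)-15n/50>n$.

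Suppose there is a solution. Call $v$ *good* if at most $n/100$ members of $\Gamma(v)$ have the opposite value to $v$. By Lemma 2.1(a), all but at most $134d$ variables are good. Similar good variables have equal values, since otherwise every member of $\Gamma(v)\cap\Gamma(w)$ would count against $v$ or $w$. A maximal set of pairwise dissimilar good variables has at most five members, and every good variable is similar to one of them.

Try every set of at most five variables and every assignment to it. Give each variable the value of a similar member of the set, if there is one, and the value $0$ otherwise. One attempt is correct on all good variables. Finish each attempt by local search with radius $134d$. ∎

### 3.3 Summary: The upper end of the hard range

Theorems 3.3 and 3.4 translate into hypergraph language as follows.

**Corollary 3.5.** *For linear 3-uniform hypergraphs on $n$ vertices, given as unions of $k(n)=3n/8-d(n)\ge4$ disjoint perfect matchings, Bicolorability is*

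- *NP-complete if $d(n)\ge n^\varepsilon$ for a fixed $\varepsilon>0$,*
- *not in P if $d(n)/\log n\to\infty$, assuming ETH,*
- *in P if $d(n)\le O(\log n)$, with no yes-instances if $d(n)<0$.*

## 4 Clauses of size 4: Quasi-polynomial complexity on Steiner systems

Lemma 3.2 does not apply to complete instances, whose slack is $1/3$. We will instead store information in the coefficients of a quadratic form. Section 4.1 builds gadgets that test these coefficients, Section 4.2 gives the reduction, and Section 4.3 gives the algorithm.

### 4.1 Gadgets that are complete instances

We first need three solutions whose sum is balanced but is not a solution. The *bias* of an assignment $y$ is the mean of $(-1)^y$.

**Lemma 4.1.** *There is a complete instance on 256 variables with solutions $y_1,y_2,y_3$ such that $y_1+y_2+y_3$ is not a solution. The sums $y_1+y_2$ and $y_1+y_3$ have bias $1/16$, and the other five nonempty sums have bias $0$.*

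*Proof.* The variables are the vectors $(x,a,b,c)\in\mathbb F_4^4$. Put $T=\operatorname{Tr}(\omega a\bar b+a\bar c+b\bar c)$ and
$$\begin{aligned}
H_1&=N(a)+N(b)+T, & y_1&=H_1+\operatorname{Tr}(x),\\
H_2&=N(x)+N(b)+N(c), & y_2&=H_2+\operatorname{Tr}(a+\omega x),\\
H_3&=N(x)+N(a)+N(c), & y_3&=H_3+\operatorname{Tr}(b).
\end{aligned}$$
Write $H=(H_1,H_2,H_3)$ as the number $4H_1+2H_2+H_3$, and add such numbers bitwise. The map $H$ is invariant under nonzero scalars, so it is defined on the 85 projective points $[xabc]$. In coordinates, $2$ and $3$ stand for $\omega$ and $\omega^2$. The values of $H$ at $[0ab1]$ are:

| | $b=0$ | $b=1$ | $b=2$ | $b=3$ |
|---|---|---|---|---|
| $a=0$ | 3 | 5 | 1 | 1 |
| $a=1$ | 6 | 4 | 4 | 0 |
| $a=2$ | 2 | 0 | 4 | 0 |
| $a=3$ | 2 | 4 | 4 | 4 |

At $[0100],[0010],[0110],[0210],[0310]$ the values are $5,6,7,7,3$. Making $x$ nonzero adds $3$.

Set aside the three *axes* $[1000],[0100],[0010]$. We partition the other 82 points into single points and collinear triples, each part having $H$-sum 7.

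1. Six triples have $x=0$. Their coordinates $abc$ are
$$\{101,021,211\},\ \{301,011,131\},\ \{201,031,321\},$$
$$\{110,111,221\},\ \{210,121,331\},\ \{310,231,311\}.$$
2. The following collinear triples $abc$ have $H$-sum 4 at $x=0$:
$$\{301,021,210\},\ \{031,131,100\},\ \{101,011,110\},\ \{001,310,311\}.$$
For each, choose representatives with $u+v+w=0$, and take the three triples $\{[\lambda,u],[\omega\lambda,v],[\omega^2\lambda,w]\}$ with $\lambda\ne0$.
3. Five further triples, with coordinates $xabc$, are
$$\{1010,2201,3211\},\ \{2010,3201,1211\},\ \{3010,1201,3231\},$$
$$\{2211,2221,2231\},\ \{0001,1231,3121\}.$$
4. The remaining 13 points have $x\ne0$ and $abc\in\{111,121,221,321,331\}$. Each has $H=7$ and forms a part by itself.

A projective point is a two-dimensional $\mathbb F_2$-subspace. A collinear triple with representatives $u+v+w=0$ covers the same vectors as the three $\mathbb F_2$-subspaces $\lambda\{0,u,v,w\}$ with $\lambda\neq0$, and we replace it by these. (This is the usual switching of a regulus.) Together with the axes, we obtain 85 subspaces that partition the nonzero vectors. Their cosets are the clauses of a complete instance.

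Since $y_i$ is quadratic, its sum over any coset of $\{0,u,v,w\}$ is $H_i(u)+H_i(v)+H_i(w)$. The axes have $H$-values $3,5,6$. Hence $y_i$ is odd on all clauses except the cosets of the $i$th axis. On those cosets $H_i$ is constant and the trace term is balanced. So each $y_i$ is a balanced solution.

The sum $y_1+y_2+y_3=T+\operatorname{Tr}(a+b+\omega^2x)$ vanishes on the clause $\{(0,a,0,1):a\in\mathbb F_4\}$, so it is not a solution. This sum and $y_2+y_3$ are balanced as $x$ varies.

For $y_1+y_2$, averaging over $b$ leaves only the terms with $c=\omega a$, a condition of probability $1/4$. There the function equals $N(x)+\operatorname{Tr}(\omega^2x)+N(a)+\operatorname{Tr}(a)$. As $N(z)+\operatorname{Tr}(z)$ is the indicator of $z=1$, the bias is $\frac14\cdot\frac12\cdot\frac12$. For $y_1+y_3$, averaging over $a$ leaves $c=\omega^2b$ and the function $N(x)+\operatorname{Tr}(x)+N(b)+\operatorname{Tr}(b)$, with the same result. ∎

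From now on, let $G=\mathbb F_4^4$ and $\rho(s)=\operatorname{Tr}(s_1)$. For $\theta\in\mathbb F_4$, define an assignment on $\mathbb F_4\times G$ by
$$\beta_\theta(\tau,s)=\rho(s)+\operatorname{Tr}(\theta\tau).$$

**Lemma 4.2.** *There are complete instances $\mathrm{NZ}$ and $\mathrm Z$ on $\mathbb F_4\times G$, and $\mathrm{BAL}$ on $G$, such that:*

*(a) $\beta_\theta$ is a solution of $\mathrm{NZ}$ if and only if $\theta\ne0$;*

*(b) $\beta_\theta$ is a solution of $\mathrm Z$ if and only if $\theta=0$;*

*(c) $\rho$ is a solution of $\mathrm{BAL}$, and every solution of $\mathrm{BAL}$ is balanced.*

*Proof.* (a) On $G$, put
$$z_1=\operatorname{Tr}(s_1s_2+s_3),\quad z_2=\operatorname{Tr}(s_3s_4+s_1),\quad z_3=\operatorname{Tr}(s_3s_4+\omega s_1).$$
The sums $z_1+z_2$ and $z_1+z_3$ have the form $\operatorname{Tr}(s_1(s_2+\gamma)+s_3(s_4+1))$, so they have bias $1/16$. The other five nonempty sums are balanced. By Fourier inversion, $z=(z_1,z_2,z_3)$ takes each value as often as $(y_1,y_2,y_3)$ does. Rename the variables in Lemma 4.1 so that $y_i=z_i$ for all $i$.

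Take four copies of that instance, indexed by $\tau\in\mathbb F_4$, and add the transversal design with clauses $\{(\tau,s+\tau s'):\tau\in\mathbb F_4\}$. The result is complete. Define $Y=(Y_1,Y_2,Y_3)$ on the four copies as
$$z,\qquad z+(1,0,0),\qquad z+(0,1,0),\qquad z+(0,0,1).$$
Since $\sum_\tau z(s+\tau s')=0$, each $Y_i$ is odd on the new clauses. So each $Y_i$ is a solution, while $Y_1+Y_2+Y_3$ is not.

All seven nonempty sums of the $Y_i$ are balanced, because the two nonzero biases occur twice with each sign. Hence $Y$ is uniformly distributed on $\mathbb F_2^3$. So is $(\beta_1,\beta_\omega,\beta_{\omega^2})$, whose sum is $\beta_0$. Rename the variables so that these two triples agree.

(b) Take the same instance and three disjoint clauses $c_\theta$, one for each $\theta\ne0$. This time rename the variables so that $Y_1=\beta_0$, and so that each variable of $c_\theta$ gets a name $(\tau,s)$ with $\operatorname{Tr}(\theta\tau)=\rho(s)$. This is possible, as there are 128 names for each value of $(\tau,\rho(s))$. Then $\beta_\theta$ vanishes on $c_\theta$.

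(c) The lines of the plane $\mathbb F_4^2$ form a complete instance with the solution $N(s_1)+\operatorname{Tr}(s_2)$. By Lemma 2.1(b), any solution has at most four even lines. If it had odd weight, each of the five partitions would contain an even line. So its weight is even. The parities of the five lines through a point add up to the parity of the weight, so every point lies on an even line. Thus there are four even lines, and the solution is balanced.

Join four copies of the plane by Lemma 2.2, and then four copies of the result. The instance obtained is complete and solvable, and all its solutions are balanced. Rename its variables so that $\rho$ is a solution. ∎

### 4.2 Hardness remains when every pair is covered

We use the following standard differencing argument.

**Lemma 4.3.** *Let $f_\tau\colon\mathbb F_4^t\to\mathbb F_2$ for $\tau\in\mathbb F_4$. If $\sum_\tau f_\tau(s+\tau s')$ does not depend on $(s,s')$, then every $f_\tau$ is quadratic.*

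*Proof.* Fix $\sigma\in\mathbb F_4$. For each $\tau\ne\sigma$, some shift of $(s,s')$ fixes $s+\tau s'$ and moves $s+\sigma s'$ by any prescribed vector. Taking differences along three such shifts, one for each $\tau$, removes the other three terms. What remains is an arbitrary third difference of $f_\sigma$, which is therefore zero. ∎

**Proposition 4.4.** *Let $F$ be a graph with $m$ edges. Let $h\ge4\lceil\sqrt{2m}\rceil$ exceed a suitable absolute constant, let $n=256\cdot16^h$, and let $3n/10\le k\le(n-1)/3$. In time polynomial in $n$, one can construct a $(4,k)$-instance with $n$ variables that has a solution if and only if $F$ is 4-colorable.*

*Proof.* **From colorings to bilinear constraints.** Replace each vertex of $F$ by a path of *nodes*, one per incident edge. Label the links of these paths "$=$" and the original edges "$\ne$". This gives $2m$ nodes of degree at most three, which we split greedily into four independent sets. Place the nodes in distinct cells of an $h\times h$ matrix, using a separate square diagonal block for each of the four sets.

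Let $A=\mathbb F_4^h\times\mathbb F_4^h$, $u_i=(e_i,0)$ and $v_j=(0,e_j)$. For a link between cells $(i,j)$ and $(i',j')$, impose on a map $B\colon A\times A\to\mathbb F_4$ the constraints
$$B(u_i,v_{j'})=0,\qquad B(u_{i'},v_j)=0,\qquad B(u_i+u_{i'},v_j+v_{j'})\ \begin{cases}=0&\text{for the label }=,\\ \ne0&\text{for the label }\ne.\end{cases}$$
If a biadditive map $B$ satisfies all constraints, the values $B(u_i,v_j)$ give a 4-coloring of $F$.

Conversely, given a coloring by $\mathbb F_4$, write the colors of the nodes into their cells and put zeros elsewhere. Call this matrix $M$. The cells $(i,j')$ and $(i',j)$ lie outside the diagonal blocks, so $B((a,b),(a',b'))=a^{\mathsf T}Mb'$ satisfies all constraints.

**The instance.** For each constraint on a value $B(u,v)$, choose $p\in\mathbb F_4^h\times\{0\}$ and *mark* the two lines $p+\mathbb F_4u$ and $p+v+\mathbb F_4u$, together with their points. There are $O(h^2)$ constraints and $4^h$ choices of $p$, so we can greedily make all marked lines disjoint.

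Let $\Pi$ consist of the identity of $G$ and all transpositions of $G$ that preserve $\rho$. For each $\pi\in\Pi$, *reserve* a separate direction of $A$ in which no line contains two marked points. This condition excludes only $O(h^4)$ directions.

The variable set is $A\times G$, with groups $\{p\}\times G$. The clauses are as follows.

1. On the group of each unmarked point, place $\mathrm{BAL}$.
2. For each constraint, place $\mathrm Z$ on the groups of its first line. On the groups of its second line, place $\mathrm Z$ if the constraint is "$=0$" and $\mathrm{NZ}$ otherwise. The gadget variable $(\tau,s)$ becomes $(p+\tau u,s)$ and $(p+v+\tau u,s)$, respectively.
3. On each unmarked line $p+\mathbb F_4u$, place the transversal design with clauses
$$\{(p+\tau u,\ \pi(s+\tau s'+\eta_\tau)):\tau\in\mathbb F_4\},\qquad s,s'\in G .$$
Here $\eta_0=(\omega,0,0,0)$, and $\eta_\tau=0$ for $\tau\ne0$. The permutation $\pi$ is the one for which the direction is reserved, and the identity in all other directions. All these clauses are odd under $(p,s)\mapsto\rho(s)$.

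Every pair of variables is covered exactly once. A gadget on a marked line has $341=256+85$ partitions. We combine 256 of them with the parallel lines, which gives 256 partitions for each direction. The remaining 85 partitions of all these gadgets combine with the copies of $\mathrm{BAL}$ to give 85 more. So the instance is complete.

If $k<(n-1)/3$, delete the surplus partitions, of which there are at most $n/30$. Take them from at most $\lceil|A|/30\rceil$ directions that are neither reserved nor directions of marked lines. Call these directions *damaged*.

**"$\Leftarrow$"** Given a coloring with matrix $M$, put $w(a,b)=\operatorname{Tr}(a^{\mathsf T}Mb)$ and
$$\beta(p,s)=w(p)+\rho(s).\tag{1}$$
This solves each copy of $\mathrm{BAL}$. Since $w$ sums to zero on every line, the clauses in item 3 are odd. Up to complementation, $\beta$ equals $\beta_0$ on the first line of a constraint and $\beta_{B(u,v)}$ on the second. By Lemma 4.2, $\beta$ is a solution.

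**"$\Rightarrow$"** Let $\beta$ be a solution. We first show that it has the form (1) for some $w\colon A\to\mathbb F_2$.

The solution is balanced on unmarked groups. By Lemma 2.1(c), all clauses on lines of reserved directions are therefore odd. Let $p$ be unmarked and $f=\beta(p,\cdot)$. By Lemma 4.3, $f\circ\pi$ is quadratic for every $\pi\in\Pi$. So $f+f\circ\pi$ is quadratic and has weight at most two. A nonzero quadratic function on $\mathbb F_2^8$ has weight at least 64, and hence $f=f\circ\pi$. Thus $f$ is constant on both level sets of $\rho$. Being balanced, it equals $\rho$ or $\rho+1$.

If $p$ is marked, take a line through $p$ in a reserved direction. The function $\beta+\rho$ is even on its clauses and constant on each of its other three groups. It is therefore constant on the group of $p$. This proves (1).

Next we show that $w$ sums to zero on every line $\ell$. For unmarked lines of undamaged directions this follows from Lemma 2.1(c), as all groups are now balanced. In general, $\ell$ lies in $(|A|-4)/12$ planes. Each marked point outside $\ell$, and each damaged direction other than that of $\ell$, occurs in only one of them. So we can choose a plane containing none of these. In that plane, $w$ sums to zero on all lines not parallel to $\ell$, and hence on the whole plane. Adding the five lines through a point of $\ell$ shows that $w$ sums to zero on $\ell$ too.

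By Lemma 4.3, $w$ is quadratic. A function $\mathbb F_4\to\mathbb F_2$ of even weight is affine over $\mathbb F_2$, so $w(p+\tau u)=w(p)+\operatorname{Tr}(\theta(p,u)\tau)$ for a unique $\theta(p,u)\in\mathbb F_4$. Put $B(u,v)=\theta(p,u)+\theta(p+v,u)$. Then, for every $\tau$,
$$\operatorname{Tr}(\tau B(u,v))=w(p)+w(p+\tau u)+w(p+v)+w(p+v+\tau u).$$
The right side is a second difference of a quadratic function. So $B$ is independent of $p$ and biadditive. For each constraint, the first gadget forces $\theta(p,u)=0$, and the second then forces $B(u,v)$ to satisfy the constraint. Hence $F$ is 4-colorable. ∎

**Theorem 4.5.** *Let $k_4\le k(n)\le(n-1)/3$, and suppose that $d(n)=n/3-k(n)$ satisfies $d(4n)=O(d(n))$. Under ETH, $\mathrm{NAE}(4,k)$ cannot be solved in time $2^{o(d+\log^2n)}$.*

*Proof.* Take a 3-Sat formula with $m$ clauses. Compute the instance of Lemma 3.1, with $g=\Theta(m)$ variables. By the textbook reduction, also compute a graph with $O(m)$ edges that is 4-colorable if and only if the formula is satisfiable.

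For a large constant $C$, let $n$ be the least power of 16 with $d(n)+\log^2n\ge Cm$. Then $d(n)+\log^2n=O(m)$. If $d(n)\ge2g$, apply Lemma 3.2. Otherwise $\log^2n\ge Cm/2$ and $d(n)=O(\log^2n)$, so Proposition 4.4 applies. Either construction takes time $2^{O(\sqrt m)}$. The supposed algorithm would thus decide 3-Sat in time $2^{o(m)}$. ∎

### 4.3 A matching algorithm

The next lemma is a special case of the bound of Janzer and Manohar [8] for binary linear 3-query locally correctable codes. Kothari and Manohar [9] had proved it for Steiner systems, and Alrabiah and Guruswami [1] had proved it up to a factor $\log\log n$. For completeness we give a short proof, which uses chains of clauses as in [9].

**Lemma 4.6.** *Consider a linear formula of 4-clauses on a set $U$ of $n$ variables, each appearing at least $n/8$ times. The space $W$ of assignments under which all clauses are even has dimension $O(\log^2n)$.*

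*Proof.* Let $v_x\in W^*$ be evaluation at $x$. These vectors span $W^*$ and sum to zero on every clause.

Define a random move on $U^2$. A covered pair $(x,y)$ goes to the other two variables of its clause, in random order, and every other pair stays fixed. The move preserves both $v_x+v_y$ and the uniform distribution. Choose $x_0,y_1,\dots,y_t$ independently and uniformly, and successively move $(x_{j-1},y_j)$ to $(x_j,z_j)$. Then $(x_t,z_1,\dots,z_t)$ is uniform, and
$$S:=v_{x_0}+\sum_jv_{y_j}=v_{x_t}+\sum_jv_{z_j}.$$
Let $\nu$ be the law of $S$, and $\mu$ the law of $\sum_jv_{z_j}$.

Run the process twice with the same $x_0,y_1,\dots,y_t$ and independent random orders. Runs that agree on $x_{j-1}$ separate in step $j$ with probability at least $3/16$. Runs that disagree can meet only if $y_j$ lies in the clause through their two current variables, which has probability at most $4/n$. So for some $t=O(\log n)$ and some constant $c$, the runs agree on $x_t$ with probability at most $c/n$.

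Since $S$ is a function of the shared data, Jensen's inequality gives $\mathbb E\sum_x\Pr(x_t=x\mid S)^2\le c/n$. Equivalently,
$$\frac1n\sum_x\sum_s\frac{\mu(s+v_x)^2}{\nu(s)}\le c .$$
Call $x$ *good* if its inner sum is at most $8c$. Fewer than $n/8$ variables are not good, so each of them lies in a clause with three good variables. Hence $W^*$ has a basis of vectors $v_x$ with $x$ good.

For distributions $P$ and $Q$, Cauchy–Schwarz gives
$$1\le\sum\frac{PQ}{P+Q}\cdot\sum\frac{P(P+Q)}Q\le\Big(\sum\min(P,Q)\Big)\Big(1+\sum\frac{P^2}Q\Big).$$
So $\sigma=(\mu+\nu)/2$ satisfies $\sum_s\min(\sigma(s),\sigma(s+v_x))\ge1/(16c+2)$ for every good $x$.

Write a sample from $\sigma$ in the chosen basis. The binary entropy of $p$ is at least $2\min(p,1-p)$, so each coordinate has entropy at least $1/(16c+2)$ given all the others. By the chain rule, $\sigma$ has entropy at least $\dim W/(16c+2)$. Its support has size at most $2n^{t+1}$, and so $\dim W=O(t\log n)$. ∎

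**Theorem 4.7.** *For linear formulas of 4-clauses in which each of the $n$ variables appears $n/3-d$ times, solvability can be decided deterministically in time $2^{O(d+\log^2n)}$.*

*Proof.* We may assume that $n$ is large and $k\ge n/4$, since otherwise exhaustive search suffices. We compute a list of $2^{O(d+\log^2n)}$ assignments such that every solution is within distance $32d$ of one of them. Local search then completes the algorithm.

Fix a solution $\beta$. By Lemma 2.1(b), at most $3dn/4$ clauses are even under $\beta$. Below, to *guess* means to branch over all possibilities. Put $\delta=2^{-11}$.

**Step 1: the parities of most clauses.** Regard clauses as vectors in $\mathbb F_2^n$. We maintain a set $K$ of clauses of known parity, initially empty, and a set $R$, initially containing all clauses. Before round $j=0,\dots,\lfloor\log_2n\rfloor$, the rank of $R$ modulo the span of $K$ will be at most $n/2^j$. Put
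$$t_j=\lceil\delta n(3/2)^j/8\rceil,\qquad e_j=\lceil3dn/(4t_j)\rceil .$$
In round $j$, remove $t_j$ sets from $R$ one after another, each a basis of the current $R$ modulo the span of $K$. Each of these sets, together with $K$, spans all that remains of $R$. One of them, $I$, contains at most $e_j$ even clauses, and we guess which.

- If $|I|\le4e_j$, guess all parities in $I$ and add $I$ to $K$.
- Otherwise cut $I$ into $4e_j$ nearly equal parts, each of size at most $|I|/(2e_j)$. Guess $e_j$ parts that contain all even clauses of $I$, and add the other parts to $K$ as odd clauses.

At most half of $I$ stays outside $K$, so the rank bound holds for the next round. At the end, $K$ determines the parity of every clause in $R$. We have removed at most $\sum_jt_jn/2^j\le\delta n^2/2+2n\le\delta n^2$ clauses. Since $\sum_je_j=O(d+\log n)$, the number of branches is at most $\prod_jt_j2^{4e_j}=2^{O(d+\log^2n)}$.

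**Step 2: the values of most variables.** Start with the set $U$ of all variables. While some variable of $U$ lies in fewer than $n/8$ clauses of $R$ that are contained in $U$, delete it from $U$.

Consider one of the first $\lceil n/16\rceil$ deleted variables. By linearity, fewer than $n/16$ of its clauses contain a variable deleted earlier. So more than $n/16$ of its clauses lie outside $R$. As $n^2/256>4\delta n^2$, fewer than $n/16$ variables are deleted in total.

The known parities of the clauses of $R$ inside $U$ form a linear system. By Lemma 4.6 it has at most $2^{O(\log^2n)}$ solutions. We enumerate them by Gaussian elimination and guess the restriction of $\beta$ to $U$.

**Step 3: the remaining variables.** Each $x\notin U$ lies in at least $3n/16$ clauses whose other three variables are in $U$. Set $x$ so that at least half of these are odd. This can disagree with $\beta$ only if $x$ lies in at least $3n/32$ clauses that are even under $\beta$. There are at most $4(3dn/4)/(3n/32)=32d$ such variables. ∎

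### 4.4 Summary: Blocking sets in Steiner systems

**Corollary 4.8.**

*(a) Bicolorability of a Steiner system $S(2,4,n)$ can be decided in time $n^{O(\log n)}$.*

*(b) Under ETH, it cannot be decided in time $n^{o(\log n)}$, even if the system is given with a decomposition into perfect matchings. Hence, under ETH, the problem is neither in P nor NP-hard.*

*(c) Every $S(2,4,n)$ has at most $n^{O(\log n)}$ blocking sets. For infinitely many $n$, some resolvable $S(2,4,n)$ has $n^{\Omega(\log n)}$ of them.*

*Proof.* Here $d=1/3$. The time bounds are Theorems 4.7 and 4.5. If the problem were NP-hard, (a) would solve 3-Sat in quasi-polynomial time, contrary to ETH.

For (c), every solution is within distance 10 of an assignment in the list from the proof of Theorem 4.7. Conversely, take the complete instance of Proposition 4.4 with no marked lines. It has $256\cdot16^h$ variables, and the $4^{h^2}$ matrices $M$ give distinct solutions (1). ∎

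## 5 Conclusion

The NP-completeness theorem of Darmann, Döcker and Dorn extends from a fixed number of partitions to $3n/8-n^\varepsilon$ partitions. By Theorem 3.4, it cannot extend to $3n/8-n^{o(1)}$ unless ETH fails. For 4-clauses, the counting bound meets the bound imposed by linearity, and under ETH the instances at this point have complexity $n^{\Theta(\log n)}$.

A nae-satisfied clause of size $r\ge5$ may split fewer than half of its pairs, so the counting behind both algorithms no longer applies. We leave open whether Bicolorability is NP-complete for resolvable Steiner systems $S(2,r,n)$ for every fixed $r\ge5$.
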